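# Exact ranges of the secant parameter for conjugate gradient algorithms with modified secant condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrei's conjugate gradient method with modified secant condition contains a parameter $\delta\ge0$ that weights the function value information. We strengthen both of its global convergence theorems and determine exactly for which $\delta$ they hold. Throughout, the function is continuously differentiable with a bounded level set, the directions are descent directions, and the steps satisfy the Wolfe conditions with constants $\rho\le\sigma$. With strong Wolfe steps and $\delta<(1-\sigma)/(3(1+\sigma-2\rho))$, the truncated method gives $\liminf\|g_k\|=0$ with neither a Lipschitz gradient nor sufficient descent. With standard Wolfe steps, the untruncated method gives $g_k\to0$ for convex functions if $\delta<1/3$. It converges linearly for $\mu$-uniformly convex functions with $L$-Lipschitz gradient if $\delta<(\sqrt L+\sqrt\mu)/(3(\sqrt L-\sqrt\mu))$. Examples in two variables show that each of these three conditions on $\delta$ is necessary. In particular, without restarts the natural value $\delta=1$ can fail on a $C^\infty$ convex function. We also give a sufficient range for quasiconvex functions, and a safeguarded restart algorithm that admits every $\delta$.

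**MSC:** 90C30, 90C06, 65K05

**Keywords:** Unconstrained optimization, conjugate gradient method, modified secant condition, global convergence, counterexample

## 1. Introduction

The subject of this paper is the problem

$$\min\{f(x):x\in R^n\},\tag{1.1}$$

with $f$ continuously differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The norm is Euclidean. A conjugate gradient iteration has the form

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$

$$d_{k+1}=-g_{k+1}+\beta_ks_k,\qquad d_0=-g_0.\tag{1.3}$$

For fixed $0<\rho\le\sigma<1$, the standard Wolfe conditions on $\alpha_k>0$ are

$$f_{k+1}-f_k\le\rho\, g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k.\tag{1.4}$$

The strong Wolfe conditions also require

$$|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|.\tag{1.5}$$

Dai and Liao [4] derived $\beta_k$ from the secant condition. Yabe and Takano [13] and Andrei [1] used the more accurate condition of Zhang, Deng and Chen [14], with its correction term multiplied by a parameter $\delta$. Andrei gives two convergence theorems. Both assume a bounded level set, an $L$-Lipschitz gradient and strong Wolfe steps.

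- For $\mu$-uniformly convex functions, descent directions and $\delta\le L/(3(L-\mu))$, his formula gives $g_k\to0$ [1, Theorem 3.1].
- For general functions, a truncated formula gives $\liminf\|g_k\|=0$ if $\delta<(1-\sigma)/(3(1+\sigma-2\rho))$ and the sufficient descent condition $g_k^Td_k\le-c\|g_k\|^2$ holds for some $c>0$ [1, Theorem 3.2].

These bounds on $\delta$ go back to [13]. Whether $\delta=1$, the value in [14], is admissible is left open in [1].

Later work mostly changes the method. Babaie-Kafaki, Ghanbari and Mahdavi-Amiri [2] discard negative corrections, Narushima and Yabe [10] add terms that force descent, and Zheng [15] gives a further family. For unchanged methods, the result closest to our general theorem is that of Dai *et al.* [3]. For Lipschitz gradients, they removed sufficient descent from the theorem of Gilbert and Nocedal [8] on methods with Property (\*). However, for denominators of Hestenes–Stiefel type [9], the verifications of Property (\*) in [1, 4, 8, 13] themselves use sufficient descent. Without truncation, such methods can fail on nonconvex functions; see Powell [12] and Diao [7].

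We keep Andrei's formulas unchanged. Put

$$\delta_u=\frac{\sqrt L+\sqrt\mu}{3(\sqrt L-\sqrt\mu)},\qquad \delta_q=\frac{1-\rho}{3(1+\sigma-2\rho)},\qquad \delta_g=\frac{1-\sigma}{3(1+\sigma-2\rho)},\tag{1.6}$$

with $\delta_u=\infty$ if $L=\mu$. Then $0<\delta_g\le\delta_q\le1/3<\delta_u$. For a bounded level set and descent directions we prove the following.

| Class of $f$ | Formula | Wolfe search | Range | Conclusion | Range exact |
|---|---|---|---|---|---|
| uniformly convex, constants $\mu,L$ | either | standard | $\delta<\delta_u$ | linear convergence | yes |
| convex, $C^1$ | either | standard | $\delta<1/3$ | $g_k\to0$ | yes |
| quasiconvex, $C^1$ | untruncated | standard | $\delta<\delta_q$ | $g_k\to0$ | not claimed |
| general, $C^1$ | truncated | strong | $\delta<\delta_g$ | $\liminf\lVert g_k\rVert=0$ | yes |

"Exact" means that for every $\delta$ outside the range, including the endpoint, some function in the class admits strong Wolfe steps along which the gradients stay away from zero.

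Section 2 states the method. Section 3 proves the convergence theorems and Section 4 constructs the counterexamples. Section 5 treats a version of Andrei's accelerated algorithm with restarts.

## 2. Conjugate gradient algorithms with modified secant condition

Define

$$\eta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k,\qquad D_k=y_k^Ts_k+\delta\eta_k.\tag{2.1}$$

For fixed $\delta\ge0$ and $t\ge0$, the untruncated and truncated formulas are

$$\beta_k=\frac{y_k^Tg_{k+1}}{D_k}-\Big(t-\frac{\delta\eta_k}{\|s_k\|^2}\Big)\frac{s_k^Tg_{k+1}}{D_k},\tag{2.2}$$

$$\beta_k=\max\Big\{\frac{y_k^Tg_{k+1}}{D_k},0\Big\}-\Big(t-\frac{\delta\eta_k}{\|s_k\|^2}\Big)\frac{s_k^Tg_{k+1}}{D_k}.\tag{2.3}$$

For $t=1$ these are (2.6) and (3.16) of [1]. The extra parameter lets us include the Dai–Liao method ($\delta=0$) and the Hestenes–Stiefel method ($\delta=t=0$).

A *run* is an infinite sequence generated by (1.2), (1.3) and one of these formulas, such that $D_k\ne0$, $g_k^Td_k<0$ and (1.4) hold for all $k$. We use the notation

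$$u_k=\frac{d_k}{\|d_k\|},\quad p_k=-g_k^Tu_k,\quad A_k=p_k\|s_k\|,\quad r_k=\frac{g_{k+1}^Ts_k}{A_k},\quad \theta_k=\frac{f_k-f_{k+1}}{A_k}.$$

Conditions (1.4) say that $\theta_k\ge\rho$ and $r_k\ge-\sigma$. Since $y_k^Tu_k=(1+r_k)p_k$,

$$\max\{p_k,|g_{k+1}^Tu_k|\}\le\frac{y_k^Tu_k}{1-\sigma}.\tag{2.4}$$

From (2.1),

$$e_k:=D_k/A_k=(1+3\delta)(1+r_k)-6\delta(1-\theta_k).\tag{2.5}$$

Let $F(\tau)=f(x_k+\tau s_k)$. If $F'$ is absolutely continuous, integration by parts gives $\eta_k=3\int_0^1(2\tau-1)F''d\tau$. Hence

$$y_k^Ts_k=\int_0^1F''d\tau,\qquad D_k=\int_0^1K_\delta F''d\tau,\qquad K_\delta(\tau)=1+3\delta(2\tau-1).\tag{2.6}$$

Finally, the inner product of (1.3) with $g_{k+1}$ gives

$$\|g_{k+1}\|^2=p_{k+1}\|d_{k+1}\|+\beta_k\|s_k\|\,g_{k+1}^Tu_k.\tag{2.7}$$

The use of this identity in place of sufficient descent is due to Dai *et al.* [3].

## 3. Convergence analysis

Our standing assumptions are:

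(i) *The set $S=\{x:f(x)\le f(x_0)\}$ is bounded.*

(ii) *The function $f$ is continuously differentiable on $R^n$.*

Let $R_S$ be the diameter of $S$ and $\Gamma=\max_S\|\nabla f\|$. The gradient is uniformly continuous on bounded sets. We call $f$ *uniformly convex with constants* $0<\mu\le L$ if it is convex and, for all $x,z\in S$,

$$(\nabla f(x)-\nabla f(z))^T(x-z)\ge\mu\|x-z\|^2,\qquad\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|.$$

The first lemma is standard.

**Lemma 3.1.** *Under (i) and (ii), any iteration (1.2) with descent directions and Wolfe steps satisfies $\sum A_k<\infty$ and $p_k\to0$.*

**Proof.** We have $\rho\sum A_k\le f_0-\min f$. If $p_k$ were bounded away from zero along a subsequence, then $s_k\to0$, and so $y_k\to0$, along it. This contradicts (2.4). ■

**Lemma 3.2.** *Assume (i) and (ii). Every run satisfies*

$$D_k\ge m\,y_k^Ts_k\tag{3.1}$$

*with a constant $m\in(0,1]$ in each of the following cases:*

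(a) *$\delta<\delta_g$, with $m=1-\delta/\delta_g$;*

(b) *$f$ is convex and $\delta<1/3$, with $m=1-3\delta$;*

(c) *$f$ is uniformly convex with constants $\mu,L$ and $\delta<\delta_u$, with $m=1-\delta/\delta_u$.*

**Proof.** For (a), insert $1-\theta_k\le(1-\rho)(1+r_k)/(1-\sigma)$ in (2.5). For (b), convexity gives $\theta_k\ge-r_k$, so we may insert $1-\theta_k\le1+r_k$.

In case (c), $\mu\|s_k\|^2\le F''\le L\|s_k\|^2$ almost everywhere. If $L=\mu$, then $\eta_k=0$. Otherwise put

$$\tau_*=\frac{\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

Then $K_{\delta_u}(\tau)=6\delta_u(\tau-\tau_*)$, and (2.6) gives

$$y_k^Ts_k+\delta_u\eta_k\ge3\delta_u\big[\mu(1-\tau_*)^2-L\tau_*^2\big]\|s_k\|^2=0.\tag{3.2}$$

Thus $\eta_k\ge-y_k^Ts_k/\delta_u$, which proves (3.1). ■

The next estimate replaces Property (\*). It shows that, away from stationary points, a small change in the gradient forces a large relative increase in the slope $p_k$.

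**Lemma 3.3.** *Assume (i) and (ii), and let a run of (2.2) or (2.3) satisfy (3.1). Then there is a constant $C_1$ such that*

$$\|g_{k+1}\|^2\le C_1\|y_k\|\Big(1+\frac{p_{k+1}}{p_k}\Big)\quad\text{for all }k.\tag{3.3}$$

**Proof.** Write $\beta_k\|s_k\|=b_k+c_k$, where $b_k$ comes from the first term of the formula and

$$c_k=\frac{\delta\eta_k-t\|s_k\|^2}{D_k}\,g_{k+1}^Tu_k.$$

By (3.1), $|\delta\eta_k/D_k|=|1-y_k^Ts_k/D_k|\le1/m$. Therefore

$$|b_k|\le\frac{\|y_k\|\|g_{k+1}\|}{m\,y_k^Tu_k},\qquad|c_k|\le\frac1m\Big(1+\frac{t\|s_k\|}{y_k^Tu_k}\Big)|g_{k+1}^Tu_k|.\tag{3.4}$$

By (2.4),

$$|c_k|\le C_0:=\frac1m\Big(\Gamma+\frac{tR_S}{1-\sigma}\Big).\tag{3.5}$$

Again by (2.4), both $p_k\|d_{k+1}\|$ and $|(b_k+c_k)g_{k+1}^Tu_k|$ are at most

$$(\Gamma+|b_k|+|c_k|)\frac{y_k^Tu_k}{1-\sigma}\le C_1\|y_k\|,\qquad C_1=\frac{\Gamma+\Gamma/m+C_0}{1-\sigma}.$$

Substitution in (2.7) gives (3.3). ■

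**Global convergence for uniformly convex functions.** The bound $\delta_u$ exceeds that of [1, Theorem 3.1] by the factor $(1+\sqrt{\mu/L})^2$.

**Theorem 3.1.** *Assume (i) and (ii), and let $f$ be uniformly convex with constants $\mu,L$. If $0\le\delta<\delta_u$, then every run of (2.2) or (2.3) satisfies $g_k\to0$ and*

$$f_{k+2}-f^*\le\Big(1+\frac{\rho(1-\sigma)}{4\kappa^3B^2}\Big)^{-1}(f_k-f^*),\tag{3.6}$$

*where $f^*=\min f$, $\kappa=L/\mu$, $B=(L+\mu+t)/(m\mu)$ and $m=1-\delta/\delta_u$.*

*If $f$ is also $C^2$, then for every $\delta\ge0$ we have $g_k\to0$, and (3.6) holds for all large $k$ with $m=1/2$.*

**Proof.** Lemma 3.2(c) and (3.4) give $|\beta_k|\|s_k\|\le B\|g_{k+1}\|$. From

$$0\ge f_{k+1}-f_k\ge-p_k\|s_k\|+\tfrac\mu2\|s_k\|^2$$

we get $\|s_k\|\le2p_k/\mu$. Since $-p_k\le g_{k+1}^Tu_k\le\|y_k\|$, it follows that $|g_{k+1}^Tu_k|\le2\kappa p_k$. Now (2.7) yields

$$\|g_{k+1}\|\le(1+B)p_{k+1}+2\kappa Bp_k\le2\kappa B(p_k+p_{k+1}).$$

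Hence $g_k\to0$ by Lemma 3.1. By (2.4), $\|s_k\|\ge(1-\sigma)p_k/L$, so

$$f_k-f_{k+2}\ge\frac{\rho(1-\sigma)}{L}(p_k^2+p_{k+1}^2)\ge\frac{\rho(1-\sigma)}{8L\kappa^2B^2}\|g_{k+1}\|^2.$$

Since $\|g_{k+1}\|^2\ge2\mu(f_{k+1}-f^*)\ge2\mu(f_{k+2}-f^*)$, we obtain (3.6).

Now let $f$ be $C^2$ and $\delta$ arbitrary. We still have $\|s_k\|\le2p_k/\mu\to0$. Uniform continuity of the Hessian on $S$ gives

$$\eta_k=3\int_0^1(2\tau-1)\,s_k^T\big[\nabla^2f(x_k+\tau s_k)-\nabla^2f(x_k)\big]s_k\,d\tau=o(\|s_k\|^2).$$

So (3.1) eventually holds with $m=1/2$, and the same argument applies. ■

The constant in (3.6) is not optimized. For classical formulas with exact line search, sharper rates are given in [6].

**Global convergence for convex functions.** Here no Lipschitz condition is imposed.

**Theorem 3.2.** *Assume (i) and (ii), and let $f$ be convex. If $0\le\delta<1/3$, then every run of (2.2) or (2.3) satisfies $f_k\to\min f$ and $g_k\to0$.*

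**Proof.** Let $(x,x')$ be an accumulation point of $(x_k,x_{k+1})$. Then $f(x)=f(x')$, and $\nabla f(x)^T(x'-x)=0$ because $A_k\to0$. So $x'$, like $x$, minimizes the convex function $z\mapsto f(z)-\nabla f(x)^Tz$. Hence $\nabla f(x')=\nabla f(x)$. By compactness, $y_k\to0$.

If $\inf\|g_k\|>0$, Lemmas 3.2(b) and 3.3 give $p_{k+1}/p_k\to\infty$, contrary to Lemma 3.1. So some accumulation point of $x_k$ is a minimizer. Since $f_k$ decreases, all accumulation points are minimizers. ■

**Global convergence for quasiconvex functions.** Suppose now only that all level sets $\{f\le c\}$ are convex. Differentiating along a segment gives the familiar implication

$$f(z)\le f(x)\ \Longrightarrow\ \nabla f(x)^T(z-x)\le0.\tag{3.7}$$

Lemma 3.2 does not cover the range $\delta_g\le\delta<\delta_q$, so a different argument is needed. We study the vectors

$$v_k=s_k/A_k,\qquad\text{for which}\quad g_k^Tv_k=-1,\quad\|v_k\|=1/p_k\to\infty.$$

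Put $G_k=\|g_k\|$. For a fixed $\gamma>0$, let $I=\{k:G_k\ge\gamma,\ G_{k+1}\ge\gamma\}$. In the next two lemmas, limits are taken as $k\to\infty$ in $I$, and constants may depend on $\gamma$.

**Lemma 3.4.** *Assume (i) and (ii). Let $f$ be quasiconvex and $0\le\delta<\delta_q$. For a run of (2.2) there is a constant $C$ such that, for all large $k\in I$,*

$$v_{k+1}=q_kv_k+w_k,\qquad q_k=\lambda_k(G_{k+1}-G_k)+o(1),\tag{3.8}$$

*where $\|w_k\|\le C$ and $0<\lambda_k\le C$.*

**Proof.** Put $\hat g_k=g_k/G_k$ and $a_k=G_k/G_{k+1}\in[\gamma/\Gamma,\Gamma/\gamma]$.

Let $(x,x')$ be an accumulation point of $(x_k,x_{k+1})$, $k\in I$. As before, $f(x)=f(x')$ and $\nabla f(x)^T(x'-x)=0$. If $\nabla f(x')^Tz<0$, then $f(x'+\tau z)\le f(x)$ for small $\tau>0$, and (3.7) gives $\nabla f(x)^Tz\le0$. So the two nonzero gradients are positive multiples of each other. Consequently

$$\hat g_{k+1}-\hat g_k\to0,\qquad r_kp_k=g_{k+1}^Tu_k\to0,\tag{3.9}$$

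where the second limit follows from the first and $p_k\to0$.

Next let $\Delta_k=f_k-f_{k+1}=\theta_kA_k\to0$ and fix $\varepsilon>0$. By uniform continuity of the gradient, for large $k\in I$,

$$f\Big(x_k-\frac{(1+\varepsilon)\Delta_k}{G_k}\hat g_k\Big)\le f_{k+1},\qquad f\Big(x_{k+1}+\frac{\Delta_k}{(1+\varepsilon)G_{k+1}}\hat g_k\Big)\le f_k.$$

Apply (3.7) at $x_{k+1}$ to the first inequality and at $x_k$ to the second. This gives $-a_kr_k\le(1+\varepsilon)\theta_k$ and $a_k\theta_k\le1+\varepsilon$. Thus $\theta_k$ is bounded on $I$, and

$$-a_kr_k\le\theta_k+o(1),\qquad a_k\theta_k\le1+o(1).\tag{3.10}$$

Define $\nu_k=\beta_kD_k/G_{k+1}^2$. Formula (2.2) and (3.9) give

$$\nu_k=\frac{y_k^Tg_{k+1}-tr_kA_k+3\delta(2\theta_k-1+r_k)r_kp_k^2}{G_{k+1}^2}=1-a_k-\frac{tr_kA_k}{G_{k+1}^2}+o(1).\tag{3.11}$$

Put $E_k=e_k-\nu_kr_k$. Then

$$d_{k+1}=-g_{k+1}+\frac{G_{k+1}^2\nu_k}{e_k}v_k,\qquad-g_{k+1}^Td_{k+1}=\frac{G_{k+1}^2E_k}{e_k}.$$

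Dividing the first equation by the second, we obtain

$$v_{k+1}=\frac{\nu_k}{E_k}v_k-\frac{e_k}{E_k}\frac{g_{k+1}}{G_{k+1}^2}.\tag{3.12}$$

We claim that $E_k\ge c(1+|r_k|)$ for some $c>0$ and all large $k\in I$. By (2.5), (3.11) and $t\ge0$,

$$E_k\ge1-3\delta+(3\delta+a_k)r_k+6\delta\theta_k-o(1)|r_k|.$$

For indices with $r_k\ge0$ the claim follows, because $\delta<1/3$ and $a_k\ge\gamma/\Gamma$.

For indices with $-\sigma\le r_k<0$, put $\chi_k=\max\{\rho,a_k|r_k|\}$. By (3.10), $\theta_k\ge\chi_k-o(1)$ and

$$(a_k|r_k|)^2\le a_k\theta_k|r_k|+o(1)\le\sigma+o(1).$$

Hence $\rho\le\chi_k\le\sqrt\sigma+o(1)$ and

$$E_k\ge\ell(\chi_k)-o(1),\qquad\ell(\chi)=1-3\delta(1+\sigma)+(6\delta-1)\chi.$$

The affine function $\ell$ satisfies $\ell(\rho)>0$, since $\delta<\delta_q$, and $\ell(1)=3\delta(1-\sigma)\ge0$. It therefore has a positive minimum on $[\rho,\sqrt\sigma]$. This proves the claim.

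Since $e_k=O(1+|r_k|)$, the last term of (3.12) is bounded. Since $A_k\to0$, (3.11) gives $\nu_k/E_k=(1-a_k)/E_k+o(1)$. This is (3.8) with $\lambda_k=1/(E_kG_{k+1})$. ■

**Lemma 3.5.** *Under the assumptions of Lemma 3.4 there are $k_0$ and $C_2$ with the following property. If $k_0\le k\le l$ and $G_j\ge\gamma$ for $k\le j\le l$, then $v_l=\pi v_k+w$ for some scalar $\pi$ and vector $w$ with $|\pi|\le C_2$ and $\|w\|\le C_2$.*

**Proof.** Fix an integer $N>4C\Gamma$. We first show that

$$|q_kq_{k+1}\cdots q_{k+N-1}|\le1/2\tag{3.13}$$

for all large $k$ with $k,\dots,k+N-1\in I$.

Suppose not. The $q_k$ are bounded, so along a subsequence of offending indices we have $x_{k+j}\to\bar x_j$ for $0\le j\le N$ and $q_{k+j}\to\bar q_j$ for $0\le j<N$, with $\prod|\bar q_j|\ge1/2$. Put $\bar G_j=\|\nabla f(\bar x_j)\|$. No $\bar q_j$ vanishes. By (3.8), $\bar q_j$ has the sign of $\bar G_{j+1}-\bar G_j$, and $|\bar q_j|\le C|\bar G_{j+1}-\bar G_j|$.

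Let $\bar q_j>0$ with $j\le N-2$. For $i=k+j$ we have

$$s_{i+1}=\frac{A_{i+1}q_i}{A_i}s_i+A_{i+1}w_i.$$

The coefficient of $s_i$ is eventually positive, so $x_{i+1}$ is within $CA_{i+1}\to0$ of the segment $[x_i,x_{i+2}]$. Hence $\bar x_{j+1}\in[\bar x_j,\bar x_{j+2}]$. For the unit vector $z$ along $\nabla f(\bar x_{j+1})$, quasiconvexity gives

$$f(\bar x_{j+1}+\tau z)\le\max\{f(\bar x_j+\tau z),\,f(\bar x_{j+2}+\tau z)\}.$$

The three values coincide at $\tau=0$. Taking right derivatives, we get $\bar G_{j+1}\le\max\{\bar G_j,\bar G_{j+2}\}$.

So in the sequence $\bar G_0,\dots,\bar G_N$ an increase is never followed by a decrease, and its total variation is at most $2\Gamma$. The arithmetic-geometric mean inequality gives $\prod|\bar q_j|\le(2C\Gamma/N)^N<1/2$. This contradiction proves (3.13).

By (3.13), products of consecutive factors $q_j$ decay geometrically in their length. Iterating (3.8) proves the lemma. ■

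**Theorem 3.3.** *Assume (i) and (ii), and let $f$ be quasiconvex. If $0\le\delta<\delta_q$, then every run of (2.2) satisfies $g_k\to0$.*

**Proof.** Suppose that an accumulation point $\bar x$ has $\bar g=\nabla f(\bar x)\ne0$. Put $\bar f=f(\bar x)=\lim f_k$ and

$$\Phi=\{x:f(x)\le\bar f,\ \bar g^T(x-\bar x)\ge0\}.$$

This set is compact and convex. Moreover $f=\bar f$ on $\Phi$. Indeed, if $f(x)<\bar f$ at some $x\in\Phi$, then $x+\tau\bar g$ would violate (3.7) at $\bar x$ for small $\tau>0$.

The set $\Phi$ contains no stationary point. To see this, suppose $\nabla f(x')=0$ with $x'\in\Phi$, and let $x_\lambda=\bar x+\lambda(x'-\bar x)$ for $0<\lambda<1$. Then

$$f(x_\lambda+\lambda\tau\bar g)\le\max\{\bar f,\,f(x'+\tau\bar g)\}=f(x_\lambda)+o(\tau).$$

So $\nabla f(x_\lambda)^T\bar g\le0$, and letting $\lambda\to0$ gives $\bar g=0$, which is false.

By compactness there are $\gamma,\varepsilon>0$ such that

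$$x\in S,\quad f(x)\le\bar f+\varepsilon,\quad\bar g^T(x-\bar x)\ge-\varepsilon\quad\Longrightarrow\quad\|\nabla f(x)\|\ge\gamma.\tag{3.14}$$

Apply Lemma 3.5 with this $\gamma$. Choose $k\ge k_0$ such that $f_k\le\bar f+\varepsilon$ and

$$\Gamma\|x_k-\bar x\|+R_S\|g_k-\bar g\|+C_2(1+\Gamma)\sum_{j\ge k}A_j\le\varepsilon.\tag{3.15}$$

Then $G_k\ge\gamma$. Suppose that $G_j\ge\gamma$ for $k\le j\le l$. For these $j$, Lemma 3.5 and $g_k^Tv_k=-1$ give $|g_k^Tv_j|\le C_2(1+\Gamma)$. Since $x_{l+1}-x_k=\sum_{j=k}^lA_jv_j$, (3.15) implies $\bar g^T(x_{l+1}-\bar x)\ge-\varepsilon$. By (3.14), $G_{l+1}\ge\gamma$.

By induction, $G_l\ge\gamma$ for all $l\ge k$. Lemma 3.5 then shows that $v_l$ is bounded, contrary to $\|v_l\|\to\infty$. ■

**Global convergence for general nonlinear functions.** As in Gilbert and Nocedal [8], we estimate the change in the normalized direction. Their argument makes the squares of these changes summable. Lemma 3.3 makes the changes themselves summable, so the directions converge.

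**Theorem 3.4.** *Assume only (i) and (ii). If $0\le\delta<\delta_g$, then every run of (2.3) with strong Wolfe steps satisfies $\liminf\|g_k\|=0$.*

**Proof.** Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. By Lemmas 3.2(a) and 3.3 and uniform continuity of the gradient, there is $\xi>0$ such that

$$\|s_k\|\le\xi\ \Longrightarrow\ p_{k+1}\ge2p_k.\tag{3.16}$$

If $\|s_k\|>\xi$, then $p_k\le A_k/\xi$. In either case,

$$p_k\le A_k/\xi+p_{k+1}/2.$$

Summing and using $p_k\le\Gamma$, we get

$$\sum_kp_k\le\frac2\xi\sum_kA_k+\Gamma<\infty.\tag{3.17}$$

By (1.3), $|\beta_k|\|s_k\|\le\|d_{k+1}\|+\Gamma$. Hence (2.7) and (1.5) give

$$\gamma^2\le(p_k+p_{k+1})\|d_{k+1}\|+\Gamma p_k.$$

For all large $k$, therefore,

$$\frac1{\|d_{k+1}\|}\le\frac{2(p_k+p_{k+1})}{\gamma^2}.\tag{3.18}$$

For formula (2.3) we have $b_k\ge0$, and (3.5) gives $\|d_{k+1}-b_ku_k\|\le\Gamma+C_0$. It follows that $\big|\|d_{k+1}\|-b_k\big|\le\Gamma+C_0$, and so

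$$\|u_{k+1}-u_k\|\le\frac{2(\Gamma+C_0)}{\|d_{k+1}\|}.\tag{3.19}$$

By (3.17)–(3.19), $u_k$ converges to a unit vector $u$. For large $k$ we then have $u^Ts_k\ge\|s_k\|/2$. The iterates are bounded, so $\sum\|s_k\|<\infty$. Now (3.16) gives $p_{k+1}\ge2p_k$ for all large $k$, contrary to Lemma 3.1. ■

Compared with [1, Theorem 3.2], this removes the Lipschitz condition and sufficient descent. It also avoids the lower bound on $\alpha_k$ assumed in [1, Lemma 3.3]. Taking $\delta=0$ gives the same conclusion for the truncated Hestenes–Stiefel and Dai–Liao methods.

Descent can be enforced by setting $d_{k+1}=-g_{k+1}$ whenever the formula is undefined or fails to give a descent direction. In each of Theorems 3.1–3.4, the conclusion $\liminf\|g_k\|=0$ then holds with no hypothesis on the directions. If there are finitely many restarts, the tail is a run. Otherwise $p_k=\|g_k\|$ infinitely often, and Lemma 3.1 applies.

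## 4. Sharpness of the bounds

Beyond each threshold, the curvature can be distributed along a step so that $D_k$ is arbitrarily small while the new point and gradient stay fixed. The direction then barely turns, and the iterates stall at a nonstationary point.

**Theorem 4.1.** *Let $t>0$ and $0<\rho\le\sigma<1$, and choose either (2.2) or (2.3). In each case below there are a function $f\in C^1(R^2)$ with bounded level sets and a run with strong Wolfe steps such that*

$$g_k^Td_k\le-\|g_k\|^2\ \text{ for all }k,\qquad\inf_k\|g_k\|>0.$$

(a) *If $\delta\ge\delta_g$, then $f$ can be taken $C^\infty$ with Lipschitz gradient.*

(b) *If $\delta\ge1/3$, then $f$ can be taken convex. For $\delta>1/3$ it can be taken convex and $C^\infty$ with Lipschitz gradient.*

(c) *If $0<\mu<L$ and $\delta\ge\delta_u$, then $f$ can be taken uniformly convex with constants $\mu,L$.*

**Proof.** *Curvature profiles.* A profile is a bounded function $\varphi$ on $[0,1]$ with integral 1. Put $J(\varphi)=\int_0^1K_\delta\varphi\,d\tau$. For each $0<\omega<1$ we need a profile $\varphi^\omega$ with $J(\varphi^\omega)=\omega$. Given profiles with $J(\psi_1)=1$ and $J(\psi_0)<1$, we can take

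$$\varphi^\omega=(1-\lambda)\psi_1+\lambda\psi_0,\qquad\lambda=\frac{1-\omega}{1-J(\psi_0)}.\tag{4.1}$$

If $J(\psi_0)\le0$, then $0<\lambda<1$. We make the following choices.

- *Smooth cases: (a), and (b) with $\delta>1/3$.* Take nonnegative $C^\infty$ profiles compactly supported in $(0,1)$, with $\psi_1$ symmetric about $1/2$ and $\psi_0$ supported close to 0. Then $J(\psi_1)=1$ and $J(\psi_0)<1$. If $\delta>1/3$, we arrange $J(\psi_0)<0$, so that $\varphi^\omega\ge0$.
- *Case (b) with $\delta=1/3$.* Here $K_\delta=2\tau$. Instead of (4.1), take $\varphi^\omega=1/\omega$ on $[0,\omega]$ and zero elsewhere. Put $H=1$.
- *Case (c).* Put $H=\sqrt{\mu L}$ and $\psi_1=1$. Let $H\psi_0$ equal $L$ on $[0,\tau_*]$ and $\mu$ on $(\tau_*,1]$. Then $\psi_0$ is a profile, and the computation in (3.2) gives $J(\psi_0)=1-\delta/\delta_u\le0$. Both values of $H\varphi^\omega$ lie strictly between $\mu$ and $L$.

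*One step.* We construct $f(x)=h_1(x^1)+h_2(x^2)$ together with the run. Start with $x_0=0$, $h_i(0)=0$ and $h_i'(0)=-1$. Both coordinates of every $d_k$ will be positive. The steps therefore project onto consecutive intervals on each axis, and $h_i''$ can be prescribed one interval at a time.

Given $x_k$, $g_k$ and $d_k$, put $H_k=(1-\sigma)p_k(k+1)^2$ in the smooth cases and $H_k=H$ otherwise. For $0\le\tau<1$ set

$$h_1''(x_k^1+\tau s_k^1)=H_k\varphi^{\omega_k}(\tau),\qquad h_2''(x_k^2+\tau s_k^2)=(H_k+\varepsilon_k)\varphi^{\omega_k}(\tau).$$

Here $\omega_k$ and $\varepsilon_0\ge0$ are chosen below, and $\varepsilon_k=0$ for $k\ge1$. With $\Lambda_k=\operatorname{diag}(H_k,H_k+\varepsilon_k)$, take

$$s_k=\frac{(1-\sigma)p_k}{u_k^T\Lambda_ku_k}\,u_k.$$

Then $y_k=\Lambda_ks_k$ and $r_k=-\sigma$. Neither $x_{k+1}$ nor $g_{k+1}$ depends on $\omega_k$, while (2.6) gives $D_k=\omega_ky_k^Ts_k>0$.

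In all cases $\delta\ge\delta_g$. Hence $e_k>0$ and (2.5) imply

$$6\delta\theta_k>3\delta(1+\sigma)-(1-\sigma)\ge6\delta\rho.$$

So the step satisfies the strong Wolfe conditions.

If $\varepsilon_k=0$, then $y_k^Tg_{k+1}=-\sigma H_kA_k<0$ and $H_k\|s_k\|^2=(1-\sigma)A_k$. Substituting $\delta\eta_k=D_k-y_k^Ts_k$ in the formulas, we find

$$\beta_k=\frac\sigma{1-\sigma}\Big(\frac{T_k}{\omega_k}-H_k\Big),\tag{4.2}$$

where $T_k=t$ for (2.2) and $T_k=t+H_k$ for (2.3). Thus $\beta_k\to+\infty$ as $\omega_k\to0$. Whenever $\beta_k>0$, we have $g_{k+1}^Td_{k+1}\le-\|g_{k+1}\|^2$, because $r_k<0$.

*The first step.* With $\varepsilon_0=0$, choose $\omega_0$ so that $\beta_0>0$. Then $d_1=-\sigma g_0+\beta_0s_0$ has positive coordinates. Now take $\varepsilon_0>0$ so small that these two properties persist and, in case (c), $h_2''$ remains in $[\mu,L]$.

The vector $g_1=g_0+\Lambda_0s_0$ is no longer parallel to $s_0$. Hence $d_1$ is not parallel to $g_1$, and $p_1<\|g_1\|$. Choose $\zeta\in(\sigma,1)$ with

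$$\frac{1-\sigma^2}{1-\zeta^2}\,p_1^2<\|g_1\|^2,\tag{4.3}$$

and choose $c>0$ smaller than both coordinates of $u_1$.

*The later steps.* Let $k\ge1$. By (4.2), as $\omega_k\to0$ we have $u_{k+1}\to u_k$ and $p_{k+1}\to\sigma p_k$. Choose $\omega_k$ so small that $\beta_k>0$, $p_{k+1}\le\zeta p_k$, and both coordinates of $u_{k+1}$ exceed $c$. Since $g_{k+1}=g_k+(1-\sigma)p_ku_k$,

$$\|g_{k+1}\|^2=\|g_k\|^2-(1-\sigma^2)p_k^2.$$

Summing and using $p_k\le\zeta^{k-1}p_1$ and (4.3), we obtain $\inf\|g_k\|>0$.

*Completion of the function.* For $k\ge1$, the length $\|s_k\|$ equals $(k+1)^{-2}$ in the smooth cases and $(1-\sigma)p_k/H$ otherwise. So $x_k$ converges to a point $x_\infty$. The integral of $|h_i''|$ over the $k$th interval is $O(p_k)$. Hence $h_i''$ is integrable on $[0,x_\infty^i]$.

In the nonsmooth cases put $h_i''=H$ outside this interval. In the smooth cases use, outside it, a nonnegative $C^\infty$ function that vanishes on $[0,x_\infty^i]$ and equals 1 outside a bounded set. Integrating twice gives $f\in C^1$ with bounded level sets. In case (b) we have $h_i''\ge0$, and in case (c) we have $\mu\le h_i''\le L$, almost everywhere.

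In the smooth cases, $h_i''$ vanishes near each interior node, and for $k\ge1$ the $k$th interval has length at least $c(k+1)^{-2}$. The coefficients in (4.1) are bounded. Therefore the $j$th derivative of $h_i''$ on the $k$th interval is $O(\zeta^kk^{2+2j})$, which tends to zero for every $j\ge0$. So $h_i''$ is bounded and $C^\infty$, also at $x_\infty^i$. ■

**Corollary 4.1.** *Let $\delta=t=1$, $n\ge2$ and $0<\mu\le L$. For either formula, every run on every uniformly convex function with constants $\mu,L$ satisfies $g_k\to0$ if and only if $L<4\mu$.*

**Proof.** The inequality $\delta_u>1$ is equivalent to $L<4\mu$. Apply Theorems 3.1 and 4.1(c). For $n>2$, add $\frac\mu2\sum_{i>2}(x^i)^2$ to the example. ■

For $\delta=1$, the condition in [1, Theorem 3.1] is $L\le3\mu/2$.

## 5. A safeguarded accelerated algorithm

The algorithm ACGMSEC of [1] also contains an acceleration of the step and Powell's restart test [11]. The examples of Section 4 use neither. With the safeguards in Steps 3–5 below, neither truncation nor a small $\delta$ is needed.

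*Step 1.* Choose $x_0$ and any $\delta_{\max}\ge0$. Put $d_0=-g_0$ and $k=0$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Find a strong Wolfe step $\alpha_k$ and put $z=x_k+\alpha_kd_k$.

*Step 4.* Compute Andrei's factor $\gamma_k=-g_k^Td_k/\big((\nabla f(z)-g_k)^Td_k\big)$. Replace $\alpha_k$ by $\gamma_k\alpha_k$ if this is also a strong Wolfe step. Put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 5.* Choose $\delta\in[0,\delta_{\max}]$, possibly depending on $k$. Put $d_{k+1}=-g_{k+1}$ if $D_k\le0$, if $|g_{k+1}^Tg_k|>0.2\|g_{k+1}\|^2$, or if (1.3) with (2.2) is not a descent direction. Otherwise use (1.3) with (2.2).

*Step 6.* Increase $k$ by one and return to Step 2.

**Proposition 5.1.** *Under (i) and (ii), this algorithm either stops at a stationary point or satisfies $\liminf\|g_k\|=0$.*

**Proof.** Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. By Lemma 3.1 there are finitely many restarts. So eventually $D_k>0$ and $y_k^Tg_{k+1}\ge0.8\|g_{k+1}\|^2$. Then $\|y_k\|\ge0.8\gamma$, and uniform continuity gives $\|s_k\|\ge\xi$ for some $\xi>0$.

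By Lemma 3.1 and (1.5), both $\eta_k$ and $s_k^Tg_{k+1}$ tend to zero. Hence $\beta_k>0$ for large $k$. The derivations of (3.18) and (3.19), with $\beta_k\|s_k\|$ in place of $b_k$, give

$$\|u_{k+1}-u_k\|\le2\Gamma/\|d_{k+1}\|\to0.$$

For each fixed $N$ and all large $k$, it follows that $u_k^T(x_{k+N}-x_k)\ge N\xi/2$. This is impossible if $N>2R_S/\xi$. ■

This last argument adapts the slow change of directions from [8]. See Dai and Yuan [5] for a related analysis of Powell's restarts.

## 6. Conclusion

For continuously differentiable functions with a bounded level set and descent directions, we have determined the exact range of $\delta$ in three settings. With standard Wolfe steps, Andrei's method has range $\delta<\delta_u$ for uniformly convex functions with Lipschitz gradient, and $\delta<1/3$ for convex functions. With strong Wolfe steps, the truncated method has range $\delta<\delta_g$ for general functions, and needs neither a Lipschitz gradient nor sufficient descent.

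Necessity refers to the set of all admissible Wolfe steps, not to a particular line search routine. For quasiconvex functions, the untruncated method converges when $\delta<\delta_q$ and can fail when $\delta\ge1/3$. These bounds agree if $\rho=\sigma$; otherwise the interval between them remains undecided. Our results do not cover the acceleration step without the safeguard of Section 5.

## References

1. N. Andrei, *Accelerated conjugate gradient algorithm with modified secant condition for unconstrained optimization.* Manuscript, Research Institute for Informatics, Bucharest, March 3, 2008.
2. S. Babaie-Kafaki, R. Ghanbari and N. Mahdavi-Amiri, *Two new conjugate gradient methods based on modified secant equations.* J. Comput. Appl. Math., 234 (2010), pp. 1374-1386.
3. Y.H. Dai, J. Han, G. Liu, D. Sun, H. Yin and Y. Yuan, *Convergence properties of nonlinear conjugate gradient methods.* SIAM J. Optim., 10 (1999), pp. 345-358.
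4. Y.H. Dai and L.Z. Liao, *New conjugacy conditions and related nonlinear conjugate gradient methods.* Appl. Math. Optim., 43 (2001), pp. 87-101.
5. Y.H. Dai and Y. Yuan, *Convergence properties of Beale-Powell restart algorithm.* Sci. China Ser. A, 41 (1998), pp. 1142-1150.
6. S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses.* arXiv:2301.01530.
7. R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants.* arXiv:2609.09686.
8. J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization.* SIAM J. Optim., 2 (1992), pp. 21-42.
9. M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems.* J. Res. Nat. Bur. Standards, 49 (1952), pp. 409-436.
10. Y. Narushima and H. Yabe, *Conjugate gradient methods based on secant conditions that generate descent search directions for unconstrained optimization.* J. Comput. Appl. Math., 236 (2012), pp. 4303-4317.
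11. M.J.D. Powell, *Restart procedures for the conjugate gradient method.* Math. Programming, 12 (1977), pp. 241-254.
12. M.J.D. Powell, *Nonconvex minimization calculations and the conjugate gradient method.* Lecture Notes in Mathematics 1066, Springer, 1984, pp. 122-141.
13. H. Yabe and M. Takano, *Global convergence properties of nonlinear conjugate gradient methods with modified secant condition.* Comput. Optim. Appl., 28 (2004), pp. 203-225.
14. J.Z. Zhang, N.Y. Deng and L.H. Chen, *New quasi-Newton equation and related methods for unconstrained optimization.* J. Optim. Theory Appl., 102 (1999), pp. 147-167.
15. Y. Zheng, *A new family of Dai-Liao conjugate gradient methods with modified secant equation for unconstrained optimization.* RAIRO Oper. Res., 55 (2021), pp. 3281-3291.
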